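# The Bias of Up-or-Down Stochastic Rounding in Products and Horner's Algorithm with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic rounding (SR) mode SR-up-or-down chooses between the two neighbors of a number with a fair coin. It is biased, and in a sum of $n$ equal terms the bias can reach order $nu$. The CESTAC validation method nevertheless treats its errors as centered.

This paper asks how much of the error is bias when the algorithm also multiplies. The inputs are binary floating-point numbers obtained by rounding random data with a density. There is no overflow or underflow, and the precision tends to infinity before $n$ does. First, consider a product of $n$ independent positive factors whose common density is bounded above and below on its support, a compact interval. We prove that the root mean square relative bias has exact order $n^{1/4}u$, while the error has order $n^{1/2}u$. Second, consider Horner's algorithm with fused multiply-add at an irrational point $x>0$, on polynomials for which a positive fraction of the roundings contribute comparably to the error. We prove that the bias is asymptotically negligible against the error if and only if $x$ is transcendental. In that case the CESTAC confidence interval has its nominal level in the limit. Without fused multiply-add, at transcendental $x$ and with coefficients that become small relative to the accumulator, the bias accounts for $1/8$ of the mean square error.

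**Keywords.** Stochastic rounding, Floating-point arithmetic, Bias, Horner's algorithm, Fused multiply-add, CESTAC.

## I. INTRODUCTION

The error of a stochastically rounded computation has two parts. The noise changes from run to run, so repeating the computation reveals it and averaging reduces it. The bias is common to all runs on the same data, and repetition neither reveals nor reduces it.

Two rounding modes are in common use [1]. SR-nearness is unbiased at each operation. This leads to probabilistic error bounds that grow essentially like $\sqrt n\,u$ for inner products [2], Horner's algorithm [3], [4], and more general sum-product algorithms [5]. With only $r$ random bits per operation, the bounds acquire a bias term of order $2^{-r}nu$ [6], [7].

SR-up-or-down uses one fair coin per operation. It underlies the CESTAC method [8] and the CADNA library [9], which build a Student confidence interval from a few runs. The interval rests on the hypothesis that the results are Gaussian and centered on the exact value. Its robustness is discussed in [10], and failures of the hypothesis in [11], [12].

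El Arar, Sohier, de Oliveira Castro and Petit [3] identified one mechanism of failure. When a constant is added repeatedly, the discarded fraction stays the same between two powers of the base, whatever the coins do. The bias therefore accumulates linearly. They then analyzed Horner's algorithm, but under SR-nearness only.

Their mechanism is specific to addition. After a multiplication, two runs that have drifted apart discard different fractions. So we ask: *can the noise of SR-up-or-down, passed through multiplications, remove its own bias?* The general estimates known to us do not decide this. Worst-case analysis bounds the bias by $O(nu)$. Treating the errors as centered over random data gives $O(\sqrt n\,u)$, which is the size of the whole error.

Section II fixes the notation. Section III derives an exact formula for the mean square bias on random data, to leading order in $u$. It rests on the observation that the *difference* of two SR-up-or-down runs is rounded by SR-nearness. Section IV gives the two main results: the $n^{1/4}$ law for independent random multipliers, and the transcendence criterion for fused Horner evaluation of balanced polynomials at irrational points. It then treats the two-rounding scheme of [3] and the CESTAC interval. Throughout, the precision tends to infinity first, and no distribution is postulated for the rounding errors.

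Several ideas are borrowed. The comparison of two copies and the exponent $1/4$ are familiar for random walks in space-time random environments [13]–[15]. Those environments are independent from site to site. Ours is a rigid grid with one random shift per step, so those results do not apply. The Fourier analysis of a shifted grid is standard for dithered quantizers [16]. Equidistribution of rounding errors under nonresonance conditions appears in [17].

## II. BACKGROUND

### A. Floating-point arithmetic

We use binary arithmetic with precision $p$ and unbounded exponent range, and set $u=2^{1-p}$. The symbols $\lfloor y\rfloor$ and $\{y\}$ denote the integer and fractional parts of $y$. For $y\neq0$, put
$$b(y)=2^{\lfloor\log_2|y|\rfloor},\qquad \epsilon(y)=u\,b(y),\qquad \theta(y)=\{y/\epsilon(y)\}.$$
Thus $\epsilon(y)$ is the spacing of the floating-point numbers around $y$. We write $\tilde y$ for $y$ rounded to nearest.

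We also use $e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$, with $\operatorname{sinc}0=1$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

### B. Stochastic arithmetic

Both SR modes have the form
$$\mathrm{fl}(y)=y+\epsilon(y)\,(\zeta-\theta(y))\,\mathbf 1_{\theta(y)\ne0},\tag{1}$$
where $\zeta\in\{0,1\}$ is drawn afresh at each operation. SR-nearness takes $\mathbb P(\zeta=1)=\theta(y)$. SR-up-or-down takes $\mathbb P(\zeta=1)=1/2$, and from now on $\mathrm{fl}$ denotes this mode.

CESTAC performs $N\ge2$ runs on the same data. Its interval treats
$$\tau=\sqrt N\;\frac{\text{sample mean}-\text{exact result}}{\text{sample standard deviation}}$$
as a Student variable with $N-1$ degrees of freedom.

## III. EVALUATING A NESTED PRODUCT

One recursion covers sums, products and Horner's algorithm.

**Model III.1.** The data are random reals $a_0,\dots,a_n$ and $x_1,\dots,x_n>0$. Let
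$$r_0=a_0,\qquad r_k=r_{k-1}x_k+a_k.$$
The machine receives the floating-point numbers $\tilde a_k,\tilde x_k$ and computes
$$\widehat r_0=\tilde a_0,\qquad \widehat r_k=\mathrm{fl}(\widehat r_{k-1}\tilde x_k+\tilde a_k),$$
with one rounding per step. Let $r_k^{*}$ be the result of the exact recursion on these floating-point inputs. Define the terms, their partial sums and the weights by
$$t_k=\frac{a_k}{x_1\cdots x_k},\qquad T_k=t_0+\dots+t_k,\qquad w_k=\frac{b(r_k)}{x_1\cdots x_k}.$$
We assume that the $t_k$ are bounded random variables.

Since $T_k=r_k/(x_1\cdots x_k)$, we have $|T_k|/2<w_k\le|T_k|$. Following the change of variable in [3], we normalize the error as
$$Y_k^{(p)}=\frac{\widehat r_k-r_k^*}{u\,\tilde x_1\cdots\tilde x_k}.$$
The mean square error and the mean square bias are
$$\mathcal E_n=\lim_{p\to\infty}\mathbb E\big[(Y_n^{(p)})^2\big],\qquad \mathcal B_n=\lim_{p\to\infty}\mathbb E\Big[\mathbb E\big[Y_n^{(p)}\mid\text{data}\big]^2\Big].$$
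The bias is squared before the data are averaged, so biases of opposite signs on different inputs do not cancel.

The limits are described by the recursion
$$Y_0=0,\qquad \theta_k=\{\varphi_k+Y_{k-1}/w_k\},\qquad Y_k=Y_{k-1}+w_k(\zeta_k-\theta_k)\mathbf 1_{\theta_k\ne0}.\tag{2}$$

**Proposition III.2.** Assume one of the following:

- (a) the $x_k$ are almost surely irrational and, given them, $(a_0,\dots,a_n)$ has a density;
- (b) $a_1=\dots=a_n=0$, and $(a_0,x_1,\dots,x_n)$ has a density.

As $p\to\infty$, the weights and the $2^n$ values of $Y_n^{(p)}$, one for each sequence of coins, converge jointly in law to those given by (2). In the limit the phases $\varphi_k$ are independent, uniform modulo 1, and independent of $w$. Moreover, $Y_n^{(p)}$ is bounded uniformly in $p$.

*Proof.* Almost surely no $|r_k|$ is zero or a power of two. For large $p$ and every sequence of coins, the number rounded at step $k$ then has spacing $u\,b(r_k)$. By (1), $Y^{(p)}$ satisfies (2) with
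$$\varphi_k^{(p)}=\frac{r_k^*}{u\,b(r_k)}\bmod1,\qquad w_k^{(p)}=\frac{b(r_k)}{\tilde x_1\cdots\tilde x_k}\longrightarrow w_k.$$

We claim that $\mathbb E[g\,e(\ell\cdot\varphi^{(p)})]\to0$ for every bounded measurable function $g$ of the data and every $\ell\in\mathbb Z^n\setminus\{0\}$. Let $h$ be the last index with $\ell_h\ne0$, and put $\ell_0=0$. Take $z=a_{h-1}$ in case (a) and $z=x_h$ in case (b), and condition on the other data.

Split the range of $z$ into countably many sets on which $b(z)$ and all $b(r_k)$ are constant. On such a set, write $b=b(z)$ and $\tilde z=ub\,m_p(z)$, where $m_p(z)$ is the integer nearest to $z/(ub)$. Then $\ell\cdot\varphi^{(p)}$ equals $\alpha_p m_p(z)$ plus a constant. The limit of $\alpha_p$ is
$$\alpha=b\Big(\frac{\ell_hx_h}{b(r_h)}+\frac{\ell_{h-1}}{b(r_{h-1})}\Big)\ \text{ in case (a)},\qquad \alpha=\frac{b\,\ell_h\,r_{h-1}}{b(r_h)}\ \text{ in case (b)}.$$
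Almost surely $\alpha\notin\mathbb Z$. Summing a geometric series gives, for every bounded interval $I$,
$$\Big|\int_I e(\alpha_pm_p(z))\,dz\Big|\le ub\Big(2+\frac1{|\sin\pi\alpha_p|}\Big)\longrightarrow0 .$$
Step functions are dense in $L^1$, so the integral against any integrable function also tends to zero. Dominated convergence proves the claim.

Hence $(w,w^{(p)},\varphi^{(p)})$ converges in law to $(w,w,\varphi)$. For fixed coins, (2) is continuous wherever no $\theta_k$ vanishes, and this holds almost surely in the limit. The convergence follows. Boundedness comes from the classical estimate
$$|\widehat r_n-r_n^*|\le\big((1+u)^n-1\big)\sum_k|\tilde a_k|\,\tilde x_{k+1}\cdots\tilde x_n.\qquad\square$$

Until further notice we condition on $w$. Let $Y$ and $Y'$ solve (2) with the same phases and independent coins. Put
$$\Delta_k=Y_k-Y_k',\qquad \sigma_k^2=\sum_{j=1}^kw_j^2,\qquad \beta_n^2=\mathbb E\big[\mathbb E[Y_n\mid\varphi]^2\big]=\mathbb E[Y_nY_n'].$$
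Let $\mathcal G_k$ be generated by the phases and coins up to step $k$, with $\mathcal G_k$ trivial for $k\le0$.

**Lemma III.3.** Conditionally on $\mathcal G_{k-1}$:

1. $Y_k-Y_{k-1}$ is uniform on $(-w_k,w_k)$.
2. The product $(Y_k-Y_{k-1})(Y'_k-Y'_{k-1})$ has mean $w_k^2C_k$, where
$$C_k=\sum_{\ell\ge1}\frac{\cos(2\pi\ell\Delta_{k-1}/w_k)}{2\pi^2\ell^2}.$$
3. $\Delta_k=w_k(S_k+\zeta_k-\zeta_k')$, where $S_k$ is the SR-nearness rounding of $\Delta_{k-1}/w_k$ to an integer and is independent of the two coins.

*Proof.* The fractions $\theta_k$ and $\theta_k'$ are conditionally uniform, which gives the first statement. With $d=\Delta_{k-1}/w_k$, we have $\theta_k=\{\theta_k'+d\}$. The second statement follows by applying Parseval's identity to
$$\tfrac12-\{s\}=\sum_{\ell\ge1}\frac{\sin2\pi\ell s}{\pi\ell}.$$
Finally, $\Delta_k/w_k=\lfloor\theta_k'+d\rfloor+\zeta_k-\zeta_k'$. The integer $\lfloor\theta'_k+d\rfloor$ equals $\lfloor d\rfloor+1$ with probability $\{d\}$, and $\lfloor d\rfloor$ otherwise. $\square$

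In particular, $Y$ and $Y'$ are martingales. Averaging over $w$ gives
$$\mathcal E_n=\tfrac13\,\mathbb E[\sigma_n^2],\qquad\mathcal B_n=\mathbb E[\beta_n^2].\tag{3}$$

The covariances $C_k$ take both signs. In Fourier space, however, their means become sums of nonnegative terms.

**Definition III.4.** Let $v=(v_1,v_2,\dots)$ be a nonnegative sequence. The *frequency chain* starts at $\xi_0=\xi$. If $v_i>0$, it moves to
$$\xi_i=\xi_{i-1}+j/v_i\quad\text{with probability }\operatorname{sinc}^2(v_i\xi_{i-1}+j),\qquad j\in\mathbb Z.$$
These probabilities sum to one. If $v_i=0$, then $\xi_i=\xi_{i-1}$. Define
$$\Phi_m(\xi;v)=\mathbb E\prod_{i=1}^m\cos^2(\pi v_i\xi_{i-1}),\qquad R_m(v)=\sum_{\ell\ge1}\frac{\Phi_m(\ell;v)}{2\pi^2\ell^2}.$$
Both are nonincreasing in $m$, with limits $\Phi_\infty$ and $R_\infty$, and $0\le R_m\le1/12$.

We apply this definition to the past weights seen from step $k$:
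$$v_i^{(k)}=w_{k-i}/w_k\quad(i<k),\qquad v_i^{(k)}=0\quad(i\ge k).$$

**Theorem III.5.** For every $k$, $m$ and real $\xi$,
$$\mathbb E\,e(\xi\Delta_{k-1}/w_k)=\Phi_\infty(\xi;v^{(k)})\ge0,\tag{4}$$
$$\big|\mathbb E[C_k\mid\mathcal G_{k-1-m}]\big|\le R_m(v^{(k)}).\tag{5}$$
The mean square bias is
$$\beta_n^2=\sum_{k=1}^nw_k^2\,R_\infty(v^{(k)})\le\frac{\sigma_n^2}{12}.\tag{6}$$
For finite $m$, the function $R_m$ is continuous on $[0,\infty)^m$.

*Proof.* Given $d=\Delta_{k-1}/w_k$, the variable $S_k$ takes the integer value $j$ with probability $\max(0,1-|j-d|)$. The Fourier transform of $\max(0,1-|s|)$ is $\operatorname{sinc}^2$. Poisson summation gives
$$\mathbb E[e(sS_k)\mid\mathcal G_{k-1}]=\sum_{j\in\mathbb Z}\operatorname{sinc}^2(s+j)\,e\big((s+j)d\big).\tag{7}$$
Adding $\zeta_k-\zeta'_k$ multiplies this by $\cos^2(\pi s)$.

Apply this identity at steps $k-1,\dots,k-m$, with $\Delta_j=0$ for $j\le0$. We obtain
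$$\mathbb E\big[e(\xi\Delta_{k-1}/w_k)\mid\mathcal G_{k-1-m}\big]=\mathbb E_{\rm chain}\Big[e(\xi_m\Delta_{k-1-m}/w_k)\prod_{i=1}^m\cos^2\big(\pi v^{(k)}_i\xi_{i-1}\big)\Big].$$
Taking absolute values proves (5), and taking $m\ge k-1$ proves (4). Orthogonality of martingale increments gives $\beta_n^2=\sum_kw_k^2\,\mathbb EC_k$, hence (6).

The same calculation shows that $\Phi_m(\cdot\,;v)$ is the characteristic function of $\Delta$ after $m$ steps from $0$, with weights $v_m,\dots,v_1$. The law of one step depends weakly continuously on its starting point and its weight. This includes weight zero, because a step of weight $v_i$ moves by at most $2v_i$. So $\Phi_m$ is continuous in $v$, and so is the uniformly convergent series $R_m$. $\square$

**Remark III.6.** If all weights are equal, then $C_k=1/12$ and equality holds in (6). This is the situation of [3]: in a sum confined between two powers of two, all runs discard the same fraction.

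## IV. PROBABILISTIC BOUNDS ON THE BIAS

We now estimate (6), first for random multipliers and then for a single fixed multiplier.

### A. Probabilistic background

We use two standard results [18, Cor. 2.3 and Cor. 3.1].

*Conditional Borel–Cantelli lemma.* Let the events $A_i$ be adapted to a filtration $(\mathcal H_i)$. Almost surely on the event $\sum_i\mathbb P(A_i\mid\mathcal H_{i-1})<\infty$, only finitely many $A_i$ occur.

*Martingale central limit theorem.* Consider a sequence of martingales starting at zero, whose increments are bounded by constants tending to zero. If the sums of their conditional variances converge in probability to a constant $s^2$, then their final values converge in law to $\mathcal N(0,s^2)$.

### B. Product bound

For random multipliers, the bias is governed by how often two runs coincide. We count these coincidences first.

**Lemma IV.1.** Fix the weights and let $q_k=\mathbb P(\Delta_k=0)$. For $0\le m<n$,
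$$\frac{\sigma_n}7-\sigma_m\le\sum_{k=m+1}^nw_kq_k\le2\sigma_n.$$

*Proof.* Rounding to an adjacent integer never crosses zero, and $S_k$ is unbiased. Hence $w_k\mathbb E|S_k|=\mathbb E|\Delta_{k-1}|$. Adding $\zeta_k-\zeta_k'$ increases the mean absolute value by $1/2$ when $S_k=0$, and leaves it unchanged otherwise. Therefore
$$\mathbb E|\Delta_k|-\mathbb E|\Delta_{k-1}|=\tfrac12w_k\,\mathbb P(S_k=0).$$

By (4) and (7), the characteristic function of $S_k$ is nonnegative. Fourier inversion gives $\mathbb P(S_k=j)\le\mathbb P(S_k=0)$ for every $j$. Since
$$q_k=\tfrac12\mathbb P(S_k=0)+\tfrac14\mathbb P(|S_k|=1),$$
the number $q_k$ lies between $\frac12\mathbb P(S_k=0)$ and $\mathbb P(S_k=0)$. The sum in the lemma thus lies between $\mathbb E|\Delta_n|-\mathbb E|\Delta_m|$ and twice this quantity.

By (6), $\mathbb E\Delta_k^2=\frac23\sigma_k^2-2\beta_k^2$ lies between $\frac12\sigma_k^2$ and $\sigma_k^2$. The increments of $Y$ are independent and uniform, so $\mathbb EY_k^4\le\sigma_k^4/3$ and $\mathbb E\Delta_k^4\le16\sigma_k^4/3$. Hölder's inequality now gives
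$$\sigma_k\ge\mathbb E|\Delta_k|\ge\frac{(\mathbb E\Delta_k^2)^{3/2}}{(\mathbb E\Delta_k^4)^{1/2}}\ge\frac{\sigma_k}7.\qquad\square$$

**Theorem IV.2.** Let the $x_k$ be independent, with a common density supported on a compact interval $I\subset(0,\infty)$ and bounded above and below on $I$ by positive constants. Let $(t_0,\dots,t_n)$ be independent of the $x_k$. Assume either that it has a density, or that $t_0$ has a density and the other terms vanish. Suppose that, for fixed $A\ge1$ and $\gamma\ge0$,
$$A^{-1}(k+1)^\gamma\le|T_k|\le A(k+1)^\gamma\qquad(0\le k\le n).$$
Then, with constants depending only on $A$, $\gamma$ and the law of $x_1$,
$$\mathcal E_n\asymp n^{2\gamma+1},\qquad\mathcal B_n\asymp n^{2\gamma+1/2}.$$

*Proof.* Proposition III.2 applies and $w_k\asymp k^\gamma$, so (3) gives the estimate of $\mathcal E_n$.

For $k\ge2$, let $f(s)=\mathbb E[e(s\Delta_{k-1}/w_{k-1})\mid w]$. This function is nonnegative by (4). It has period 1 because $\Delta_{k-1}\in w_{k-1}\mathbb Z$, and $\int_0^1f=q_{k-1}$. It is determined by $w_1,\dots,w_{k-1}$, so it is independent of $x_k$.

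We have $w_{k-1}/w_k=2^{\nu_k}x_k$, where the integer $\nu_k$ satisfies $|\nu_k|\le\nu$ for a constant integer $\nu$. Thus
$$R_\infty(v^{(k)})=\sum_{\ell\ge1}\frac{f(\ell\,2^{\nu_k}x_k)}{2\pi^2\ell^2}.\tag{8}$$
Write $\mathbb E_k$ for the average over $x_k$, and $g_-,g_+$ for the bounds on its density. Counting periods of $f$ gives
$$\mathbb E_kf(\lambda x_k)\le g_+\big(|I|+1/\lambda\big)q_{k-1}\qquad(\lambda>0),$$
$$\mathbb E_kf(\lambda x_k)\ge g_-\,q_{k-1}/\lambda\qquad(\lambda\ge1/|I|).$$

The exponent $\nu_k$ depends on $x_k$, so we remove it before averaging. For an upper bound, replace each numerator in (8) by $\sum_{|j|\le\nu}f(\ell2^jx_k)$. For a lower bound, fix an integer $L\ge1/|I|$ and keep only the term $\ell=L2^{\nu-\nu_k}\le L4^\nu$. Its numerator is $f(L2^\nu x_k)$. Together these give $\mathbb E_kR_\infty(v^{(k)})\asymp q_{k-1}$.

The term $k=1$ of (6) is $w_1^2/12$. Hence
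$$\mathcal B_n\asymp1+\mathbb E\sum_{k=1}^{n-1}k^{\gamma}w_kq_k.$$
By Lemma IV.1, the sum is at most $2n^\gamma\sigma_{n-1}=O(n^{2\gamma+1/2})$. For the reverse inequality, take $m=\lfloor\delta n\rfloor$, with $\delta>0$ so small that $\sigma_m\le\sigma_{n-1}/14$ for large $n$. The indices $k>m$ then contribute at least $(\delta n)^\gamma\sigma_{n-1}/14$. $\square$

**Remark IV.3.** For a product $a_0x_1\cdots x_n$ with $a_0\in[1,2]$, we have $\gamma=0$ and the relative error is $uY_n^{(p)}/\tilde a_0$. The root mean square relative bias is therefore of order $n^{1/4}u$, against $n^{1/2}u$ for the error.

### C. Horner algorithm bound

Now let $x_k=x$ for all $k$. Model III.1 evaluates $a_0x^n+\dots+a_n$ by Horner's algorithm with fused multiply-add (FMA). There is no random multiplier to average over. Instead, the ratios of weights satisfy
$$v_i^{(k)}\in\{0\}\cup x^i\,2^{\mathbb Z}.$$

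We call the data *$\kappa$-balanced*, with $\kappa>0$, if
$$\sum_{k=1}^nT_k^2\ge\kappa\,n\max_{1\le k\le n}T_k^2 .$$
With $W=\max_{1\le k\le n}w_k$ and $\kappa'=\kappa/4$, this implies
$$\sigma_n^2\ge\kappa'nW^2.\tag{9}$$
In words, the error is of order $\sqrt n$ times the largest contribution of one rounding. This holds if the monomials $a_kx^{n-k}$ have the same sign and comparable sizes. It also holds if $x>1$ and all $a_k$ lie in $[1,2]$. It excludes evaluations in which only a few roundings matter.

Call a sequence $v$ *resonant* if $1$ is a finite rational linear combination of the numbers $1/v_i$ with $v_i>0$. A path $\xi_0,\dots,\xi_m$ of the frequency chain contributes to $\Phi_m$ the amount
$$\prod_{i=1}^m\operatorname{sinc}^2(v_i\xi_i)\cos^2(\pi v_i\xi_i)=\prod_{i=1}^m\operatorname{sinc}^2(2v_i\xi_i).\tag{10}$$
A path that reaches $0$ stays there, and all its later factors equal 1.

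**Lemma IV.4.**

1. If $v$ is resonant, some path from an integer $\ell\ge1$ to $0$ has a positive contribution (10).
2. If $v$ is bounded and not resonant, and $\sum_iv_i^2=\infty$, then $R_\infty(v)=0$.

*Proof.* For the first part, take the least $m$ for which $(v_1,\dots,v_m)$ is resonant. Clearing denominators gives
$$\ell+\sum_{i\le m,\ v_i>0}j_i/v_i=0$$
with integers $j_i$ and $\ell\ge1$. The partial sums form a path from $\ell$ to $\xi_m=0$. If $i<m$ and $v_i>0$, then $v_i\xi_i$ is irrational, since otherwise $(v_1,\dots,v_i)$ would be resonant. So no factor of (10) vanishes.

For the second part, start the chain at an integer $\ell\ge1$ and put $s_i=v_i\xi_{i-1}$. The product $\prod_i\cos^2(\pi s_i)$ vanishes outside the event
$$G=\Big\{\sum_i\sin^2(\pi s_i)<\infty\Big\}.$$
It suffices to prove that $\mathbb P(G)=0$.

Given the past, the probability that $|v_i\xi_i|\ge1/2$ is
$$\sum_{j:\,|s_i+j|\ge1/2}\frac{\sin^2(\pi s_i)}{\pi^2(s_i+j)^2}\le\frac{2\sin^2(\pi s_i)}{\pi^2}\sum_{j\ge0}\frac1{(j+\frac12)^2}=\sin^2(\pi s_i).$$
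By the conditional Borel–Cantelli lemma, almost surely on $G$ we have $|v_i\xi_i|<1/2$ for all large $i$. For these $i$,
$$|v_i\xi_i|=\operatorname{dist}(s_i,\mathbb Z)\le\min\big(|s_i|,\,|\sin\pi s_i|\big).$$
Thus $|\xi_i|$ is eventually nonincreasing, and $\sum_iv_i^2\xi_i^2<\infty$. Since $\sum_iv_i^2=\infty$, it follows that $\xi_i\to0$.

Every nonzero jump has size at least $1/\sup_iv_i$, so $\xi_i=0$ for large $i$. This is a relation $\ell+\sum j_i/v_i=0$, which nonresonance excludes. $\square$

The next lemma makes the second part uniform in the weights. The exponents $d_i$ allow us to use it again in Section IV-D.

**Lemma IV.5.** Fix a transcendental $x>0$, positive integers $d_1,d_2,\dots$, and $\kappa',\varepsilon>0$. There exist $m$ and $n_0$ with the following property. Let $n\ge n_0$, let the weights satisfy (9), and let $x'>0$ satisfy $|x'-x|\le1/m$. Let $H$ be a set of indices $k$ such that $v_i^{(k)}\in\{0\}\cup(x')^{d_i}2^{\mathbb Z}$ for all $i$. Then
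$$\sum_{k\in H}w_k^2R_m(v^{(k)})\le\varepsilon\sigma_n^2.$$

*Proof.* Fix $\eta\in(0,1)$. Call $k$ *good* if
$$\sum_{i=0}^{j-1}w_{k-i}^2\ge\eta jW^2\qquad\text{for all }1\le j\le k.$$
Take the largest bad index, remove an interval on which its inequality fails, and continue to the left of that interval. This covers the bad indices by disjoint intervals. Hence $\sum_{k\text{ bad}}w_k^2\le\eta nW^2$.

We claim that for some $m$, independent of $n$ and $w$, we have $R_m(v^{(k)})\le\eta$ whenever $|x'-x|\le1/m$ and $k\in H$ is good with $k>m$.

Suppose not, and choose a counterexample $v^{[m]}$ for each $m$. Goodness gives
$$v_i^{[m]}\le\eta^{-1/2},\qquad1+\sum_{i=1}^{j-1}\big(v_i^{[m]}\big)^2\ge\eta j\quad(j\le m).$$
A subsequence converges coordinatewise to a bounded sequence $v$ with $\sum_iv_i^2=\infty$ and $v_i\in\{0\}\cup x^{d_i}2^{\mathbb Z}$. Since $x$ is transcendental, $v$ is not resonant. Lemma IV.4 gives $R_\infty(v)=0$.

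On the other hand, $R_j(v^{[m]})\ge R_m(v^{[m]})>\eta$ for $j\le m$. By continuity, $R_j(v)\ge\eta$ for every $j$. This contradiction proves the claim.

Using $R_m\le1/12$ for the remaining indices, we get
$$\sum_{k\in H}w_k^2R_m(v^{(k)})\le\Big(\eta+\frac{\eta+m/n}{12\kappa'}\Big)\sigma_n^2 .$$
Choose $\eta$ small, and then $n_0$ large. $\square$

**Theorem IV.6.** Fix an irrational $x>0$ and $\kappa>0$. For each $n$, let $(a_0,\dots,a_n)$ be bounded, have a density, and be almost surely $\kappa$-balanced. For Horner's algorithm with FMA under SR-up-or-down:

1. if $x$ is transcendental, then $\mathcal B_n/\mathcal E_n\to0$;
2. if $x$ is algebraic, then $\liminf_n\mathcal B_n/\mathcal E_n\ge c(x,\kappa)>0$.

*Proof.* The first part follows from (3), (6) and Lemma IV.5 with $d_i=i$.

Let $x$ be algebraic of degree $g$, and put $\eta=\sqrt{\kappa'/2}$. By (9), at least $\eta^2n$ indices satisfy $w_k\ge\eta W$. Arrange them in consecutive groups of $g+1$. For large $n$ there are at least $\eta^2n/(2g+2)$ complete groups. Their diameters sum to at most $n$, so at least half of them have diameter at most
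$$M=\lceil4(g+1)/\eta^2\rceil.$$

In such a group, the $g+1$ numbers $1/w_k$ belong to $\mathbb Q(x)$. One of them is therefore a rational combination of the earlier ones. For its index $k$, the first $M$ coordinates of $v^{(k)}$ lie in the set $V$ defined by
$$v_i\in\big(\{0\}\cup x^i2^{\mathbb Z}\big)\cap[0,1/\eta],\qquad 1\in\operatorname{span}_{\mathbb Q}\{1/v_i:\ i\le M,\ v_i\ge\eta\}.$$
The nonzero values allowed for each coordinate are isolated, so $V$ is compact.

For $v\in V$, Lemma IV.4 provides a path from some $\ell$ to $0$, of length at most $M$, with a positive contribution. A nearby point of $V$ differs from $v$ only where $v_i=0$, and the path does not jump there. The same path is thus available at that point, and its contribution (10) varies continuously.

A finite cover of $V$ gives $c_0>0$ such that $R_\infty\ge c_0$ for every sequence whose first $M$ coordinates lie in $V$. By (6),
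$$\beta_n^2\ge\frac{\eta^2n}{4(g+1)}\,\eta^2W^2c_0\ge\frac{c_0\eta^4}{4(g+1)}\,\sigma_n^2.$$
Averaging over the data and using (3) completes the proof. $\square$

**Remark IV.7.** Every machine number is rational. The criterion concerns the real number $x$ whose rounding $\tilde x$ is supplied at each precision. Its positive part is stable: by Lemma IV.5, for each $\varepsilon>0$ we have $\limsup_n\mathcal B_n/\mathcal E_n\le\varepsilon$ at every irrational point of an open set containing all positive transcendental numbers.

### D. Horner algorithm with two roundings

The scheme of [3] rounds the product and the sum separately. This is Model III.1 with $n$ even, where
$$(x_k,a_k)=(x,0)\ \text{ for odd }k,\qquad x_k=1\ \text{ for even }k.$$

**Theorem IV.8.** Fix a transcendental $x>0$, a constant $\kappa>0$, and a sequence $\delta_k\in(0,1]$ tending to zero. For each even $n$, let $(a_0,a_2,\dots,a_n)$ be bounded and have a density. Suppose that almost surely the data are $\kappa$-balanced and
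$$|a_k|\le\delta_k\min(|r_{k-1}|,|r_k|)\qquad(k=2,4,\dots,n).$$
Then $\mathcal B_n/\mathcal E_n\to1/8$.

*Proof.* We first find the limit as $p\to\infty$. For even $k\ge2$, the numbers
$$Q_k=b(r_k)/b(a_k),\qquad Q_k'=b(r_{k-1})/b(a_k)$$
are integers, and $Q_k\ge1/(2\delta_k)$. Since $\tilde a_k\in u\,b(a_k)\mathbb Z$, at every precision the phases obey
$$Q_k\varphi_k\equiv Q'_k\varphi_{k-1}\pmod1.\tag{11}$$
We claim that in the limit, given the data and the earlier phases, $\varphi_k$ is uniform modulo 1 for odd $k$, and uniform among the $Q_k$ solutions of (11) for even $k$.

Restrict to an event on which all $Q_k,Q_k'$ are constant, and consider a character $e(\ell\cdot\varphi)$ with last nonzero index $h$. While $h$ is even and $Q_h$ divides $\ell_h$, use (11) to lower $h$. If the character becomes trivial, there is nothing to prove. Otherwise it has mean zero under the claimed law, and the argument of Proposition III.2 applies:

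- for odd $h$, take $z=a_{h-1}$, which gives an irrational $\alpha$;
- for even $h$, take $z=a_h$, which gives $\alpha=\ell_h/Q_h\notin\mathbb Z$.

This proves the claim. By (11), $\theta_k$ is a multiple of $1/Q_k$ for even $k$. It is therefore locally constant under these constraints, away from the discontinuities of the odd steps. So the errors again converge to those of (2).

In this limit, Lemma III.3 holds at odd steps. At an even step, $\theta_k$ is conditionally uniform on $\{0,1/Q_k,\dots,1-1/Q_k\}$. The increment has conditional mean zero and variance $w_k^2(\frac13+O(1/Q_k))$. We still write $w_k^2C_k$ for the conditional covariance of two runs.

If $k$ is even and $w_k=w_{k-1}$, the two runs share $\theta_k$, and
$$C_k=\tfrac1{12}+O(1/Q_k).$$
In this case the transition of $\Delta$ differs from that of Lemma III.3 only when $\theta_k=0$, an event of probability $1/Q_k$.

We next show that $w_k=w_{k-1}$ for all but $o(n)$ even $k$, uniformly in the data. At an exception, $\log_2|r_k|$ is within $O(\delta_k)$ of an integer. Fix $L$. Two exceptions $k$ and $k+2j$ with $1\le j\le L$ would put $j\log_2x$ within $O(L\sup_{i\ge k}\delta_i)$ of an integer. This is impossible for large $k$, because $\log_2x$ is irrational. Since $L$ is arbitrary, the exceptions have density zero.

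For fixed $m$, we conclude that outside $o(n)$ indices,
$$C_k=\tfrac1{12}+o(1)\quad(k\text{ even}),\qquad\big|\mathbb E[C_k\mid\mathcal G_{k-1-m}]\big|\le R_m(v^{(k)})+o(1)\quad(k\text{ odd}).\tag{12}$$
By (9), any $o(n)$ indices carry total squared weight $o(\sigma_n^2)$. Lemma IV.5 applies to the odd indices with $d_i=\lceil i/2\rceil$, so they contribute $o(\sigma_n^2)$ to $\beta_n^2$. The even indices carry squared weight $(\frac12+o(1))\sigma_n^2$. Thus, uniformly in the data,
$$\beta_n^2=\big(\tfrac1{24}+o(1)\big)\sigma_n^2,\qquad\mathbb EY_n^2=\big(\tfrac13+o(1)\big)\sigma_n^2.\qquad\square$$

### E. Confidence intervals

The same estimates determine the level of the CESTAC interval. Probabilities here refer to both the data and the coins.

**Corollary IV.9.** Fix $N\ge2$. Let $p\to\infty$ and then $n\to\infty$.

1. Under the hypotheses of Theorem IV.6 with $x$ transcendental, $\tau$ converges in law to a Student variable with $N-1$ degrees of freedom.
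2. Under the hypotheses of Theorem IV.8, $\tau$ converges in law to $\sqrt{1+N/7}$ times such a variable.

*Proof.* We work in the limiting recursion and condition on the data. All estimates below are uniform in them.

In the first case, $|C_k|\le1/12$, and $C_j$ is $\mathcal G_{k-1-m}$-measurable for $j\le k-m$. Separating the pairs with $|j-k|<m$ and using (5) gives
$$\mathbb E\Big(\sum_kw_k^2C_k\Big)^2\le\frac{mW^2\sigma_n^2}{72}+\frac{\sigma_n^2}6\sum_kw_k^2R_m(v^{(k)}).$$
By (9) and Lemma IV.5, $\sigma_n^{-2}\sum_kw_k^2C_k\to0$ in probability. In the second case, apply this argument to the odd indices, using (12). The limit of the full sum is then $1/24$.

Since $W/\sigma_n\to0$, the martingale central limit theorem applies to each linear combination of the $N$ errors. After multiplication by $\sqrt3/\sigma_n$, the errors converge jointly to
$$\sqrt\mu\,Z_0+\sqrt{1-\mu}\,Z_j,\qquad1\le j\le N.$$
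Here $Z_0,\dots,Z_N$ are independent standard Gaussian variables, and $\mu=0$ or $\mu=1/8$ respectively.

The sample mean of this vector has variance $\mu+(1-\mu)/N$. It is independent of the sample variance, whose law is $(1-\mu)\chi^2_{N-1}/(N-1)$. The limit of $\tau$ is therefore $\sqrt{1+N\mu/(1-\mu)}$ times a Student variable. $\square$

In the first case the interval has its nominal level for every fixed $N$. In the second, its limiting coverage is below the nominal level and decreases to zero as $N$ grows.

## V. CONCLUSION

The bias of SR-up-or-down persists when different runs keep discarding the same fractions, and multiplication can break this agreement. On random data and to leading order in $u$, the independent multipliers of Theorem IV.2 reduce the relative bias of a product to order $n^{1/4}u$. For balanced polynomials evaluated with FMA at an irrational point, the only obstruction to a negligible bias is an algebraic relation satisfied by that point. Under the hypotheses of Theorem IV.8, rounding the additions separately restores a fixed share of bias.

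These results are asymptotic, and we report no numerical experiments. We have not bounded how large $p$ must be in terms of $n$, and Theorem IV.6 does not cover rational points. We also have no rate of convergence at a fixed transcendental $x$. Formula (6) suggests that such a rate depends on how small integer polynomials can be at $x$.
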